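# THE CRITICAL TRIMMING FOR COMPUTING LEAST WEIGHTED SQUARES WITH A GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

This paper asks how much the least weighted squares estimator may trim and still be computable, when the number $n$ of observations is only a large constant multiple of the number $p$ of regressors. The design is Gaussian and uncontaminated, and the responses are arbitrary. We find an explicit critical fraction $\varepsilon^*\approx0.312$. If the weights trim less than $\varepsilon^*$, a deterministic algorithm with polynomial cost per cycle comes within a constant factor of the global minimum at a geometric rate. It tolerates every fixed fraction $\varepsilon<\varepsilon^*$ of adversarial responses, whereas $L_1$ regression fails above $0.239$. For trimming or contamination above $\varepsilon^*$ we prove lower bounds against statistical query algorithms and low-degree tests, valid for $n$ up to nearly $p^{3/2}$. The constant $\varepsilon^*$ is the value of a transport problem, which we solve exactly.

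Keywords: robust regression, least weighted squares, least trimmed squares, breakdown point, computational complexity, convex order

AMS Subject Classification: 62F35, 62J05, 68Q17

## 1. INTRODUCTION

We work with the linear model

$$Y_i=X_i^T\beta_0+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ and the $X_i^T$ are the rows of a design matrix $\mathbf X$. An adversary who sees all the data may choose a fraction of the responses and replace them by arbitrary values. The design is left untouched.

Write $r_i(\beta)=Y_i-X_i^T\beta$, and let $r_{|1|}(\beta)\le\dots\le r_{|n|}(\beta)$ be the ordered absolute residuals. The *least weighted squares* (LWS) estimator of Víšek [19] minimizes

$$\mathrm{MF}_n(\beta)=\sum_{h=1}^n w\Big(\frac{h-1}{n}\Big)\,r_{|h|}^2(\beta) \tag{1.2}$$

for a nonincreasing weight function $w$. With $\overline\alpha=\sup\{\alpha:w(\alpha)>0\}$, it trims the fraction $1-\overline\alpha$ of the observations. Indicator weights give least trimmed squares (LTS).

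Mašíček [15] found optimal weights for each prescribed breakdown point $\min\{\overline\alpha,1-\overline\alpha\}$. He also proved that, in the location model with symmetric unimodal errors, every root of the normal equation is $\sqrt n$-consistent. This matters because the usual reweighting algorithms, such as the concentration steps of [16], only find roots. Under contamination a root may be arbitrarily far from $\beta_0$, and exact LTS is NP-hard in the worst case [1]. We therefore ask which weights have a breakdown point that an efficient algorithm can deliver. We ask this for a Gaussian design and $n=O(p)$, a sample size at which the exact estimator already works.

In this regime the problem is also that of correcting errors in a random real code of constant rate [4]. To our knowledge, the largest fraction of adversarial responses that an efficient method was known to tolerate is $0.239$. This is the sharp threshold of $L_1$ regression, due to Dwork, McSherry and Talwar [10]; see also Karmalkar and Price [13]. The guarantees for iterative trimming cover smaller fractions [2]. Minimizing $\sum|r_i|^q$ with small $q>0$ comes close to $1/2$ [20], but that problem is nonconvex. Sum-of-squares methods [12] tolerate more outliers but use a high power of $p$ observations.

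We show that the critical fraction is $\varepsilon^*\approx0.312$. Below it there is an efficient algorithm, whose constants depend on the distance to $\varepsilon^*$. Above it, statistical query algorithms and low-degree tests fail unless $n$ is nearly $p^{3/2}$.

Several tools are borrowed.

- Recovering a direction from the first two moments of the regressors within slices goes back to Li and to Cook and Weisberg [14].
- An exhaustive search over a few exceptional eigenvectors is used in [7].
- Lower bounds from matched moments are due to [8], and in regression to [9]. Their form for single-index models is in [5], and we also use arguments from [3, 11].
- Lower bounds on the accuracy attainable with contaminated responses appear in [6].

Our contributions are the exact price of matching two moments when the design cannot be altered, and an algorithm that succeeds against every adversary who pays less.

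Section 2 defines $\varepsilon^*$. Section 3 contains the algorithm and Section 4 the lower bounds. Section 5 draws the conclusions for the choice of weights. Proofs are collected in Section 6.

## 2. THE CRITICAL FRACTION

Let $G$ be a standard normal variable with density $\varphi$, and put

$$\Delta(x)=x\varphi(x)-x^{-1}\varphi(x^{-1}),\qquad \Lambda(g)=\frac{g^4\varphi(g)}{\varphi(1/g)} .$$

We have $\ln\Lambda(g)=2z-\sinh z$ with $z=2\ln g$. Hence there is $g_0>2$ such that $\Lambda>1$ on $(1,g_0)$ and $\Lambda<1$ on $(g_0,\infty)$. Moreover,

$$\Delta'(x)=(1-x^2)\,\varphi(x)\,\big(1-\Lambda(1/x)\big). \tag{2.1}$$

So on $(0,1)$ the function $\Delta$ first increases and then decreases, and it tends to zero at both ends.

For $\kappa\in[0.77,0.78]$ put $k=1/\kappa-\kappa$. Define an interval $I=(k/2-d,\,k/2+d)\subset(0,1)$, and then a number $\tau>0$, by

$$\int_I(1-g^2)\varphi(g)\,dg=\Delta(\kappa),\qquad 2\varphi(\tau)=\varphi(\kappa)+\varphi(1/\kappa)-\int_I g\varphi(g)\,dg. \tag{2.2}$$

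In this range $0.502<k<0.529$ and $0<\Delta(\kappa)<0.0055$. It follows that

$$d<0.0078,\qquad I\subset(0.24,0.28),\qquad 1.02<\tau<1.05. \tag{2.3}$$

The expression $1+k^2/4-d^2-2\tau k$ is continuous in $\kappa$. To three decimals it equals $-0.025$ at $\kappa=0.77$ and $0.027$ at $\kappa=0.78$. We fix a $\kappa$ for which

$$1+k^2/4-d^2=2\tau k, \tag{2.4}$$

and we define

$$\varepsilon^*=\mathsf P(|G|>\tau)+\mathsf P(|G|\in I). \tag{2.5}$$

The bounds (2.3) already give $0.29<\varepsilon^*<0.32$. Numerically, $\kappa\approx0.775$, $\tau\approx1.034$, $I\approx(0.251,0.265)$ and $\varepsilon^*\approx0.312$.

**Theorem 1.** Consider all pairs $(G,U)$ in which $G$ is standard normal and

$$\mathsf E[G\mid U]=0,\qquad \mathsf E[G^2\mid U]=1. \tag{2.6}$$

The minimum of $\mathsf P(U\ne G)$ over these pairs is $\varepsilon^*$. It is attained by a variable $U$ that has a density and satisfies $|U|\le\tau$.

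Here $G$ stands for the clean response and $U$ for the observed one. Thus $\varepsilon^*$ is the least contamination that hides the regression from the first two conditional moments of the design. The optimal adversary changes the responses in the two tails and also in the two narrow bands $\pm I$.

## 3. COMPUTATION BELOW THE CRITICAL FRACTION

For $u,u'\in\mathbb R^n$ put $\langle u,u'\rangle=n^{-1}\sum u_iu_i'$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=n^{-1}\sum u_i$. Let $F_u$ be the empirical distribution of $u_1,\dots,u_n$, and let $W_2$ be the quadratic Wasserstein distance. Denote the column space of $\mathbf X$ by $E$. We use two assumptions.

**A1:** The function $w:[0,1]\to[0,\infty)$ is nonincreasing, and $0<\overline\alpha<1$.

**A2($\eta$):** The matrix $\mathbf X$ has rank $p$, and every $u\in E$ satisfies

$$W_2\big(F_u,\;N(\bar u,\|u\|^2-\bar u^2)\big)\le\eta\|u\|.$$

Assumption **A2** is deterministic. By Lemma A2 in the Appendix, a Gaussian design of full rank satisfies it with probability at least $1-2e^{-c(\eta)n}$ once $n\ge C(\eta)p$. The mean and covariance are arbitrary and need not be known, and an intercept is allowed.

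Fix $0\le\varepsilon<\varepsilon^*$ and put

$$\delta=\frac{\varepsilon^*-\varepsilon}{24},\qquad \mu(\beta)=r_{|\lceil n/2\rceil|}(\beta),\qquad \rho_\varepsilon(\beta)=r_{|\lceil(1-\varepsilon)n\rceil|}(\beta).$$

**Directions.** For $\beta\in\mathbb R^p$ and a cutoff $c>0$, let $H=\{i:|r_i(\beta)|\le c\}$. Define a symmetric operator $M$ on $E$ and a vector $m\in E$ by

$$\langle u,Mu\rangle=\frac1n\sum_{i\in H}\big(u_i^2-\|u\|^2\big),\qquad \langle m,u\rangle=\frac1n\sum_{i\notin H}\operatorname{sign}(r_i(\beta))\,u_i,\qquad u\in E. \tag{3.1}$$

The operator $M$ compares the design of the retained observations with the full design. The vector $m$ is the $L_1$ descent direction of the trimmed observations. All eigenvalues of $M$ are at least $-1$, and $\|m\|\le1$.

The list $\mathcal D(\beta,c)$ consists of the following unit vectors, each taken with both signs:

- the vector $m$ and the projection of $(1,\dots,1)^T$ on $E$, each normalized if it is nonzero;
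- an orthonormal basis of eigenvectors for the eigenvalues of $M$ below $-8\delta$.

**One cycle.** Given $\beta$, put $\mu=\mu(\beta)$. If $\mu=0$, return $\beta$. Otherwise let

$$J=\lceil20\delta^{-2}\rceil,\qquad \Gamma=\{j\mu/J:1\le j\le21J\}.$$

Grow a tree with root $\beta$ and depth $L=\lceil22\delta^{-4}\rceil$. The children of a node $\beta'$ are all $\beta''$ with

$$\mathbf X\beta''=\mathbf X\beta'+\lambda e,\qquad c,\lambda\in\Gamma,\quad e\in\mathcal D(\beta',c).$$

Return a node at which $\mu(\cdot)$ is smallest.

Let $\beta^{(N)}$ be the result of $N$ cycles started at $\beta^{(0)}$. With least squares as the start, the procedure is regression, scale and affine equivariant, apart from the breaking of ties.

**Theorem 2.** Let $0\le\varepsilon<\varepsilon^*$ and assume **A2($\delta^2$)**.

a) For every response vector in $\mathbb R^n$, all $\beta^{(0)},\beta^*\in\mathbb R^p$ and all $N\ge0$,

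$$\|\mathbf X(\beta^{(N)}-\beta^*)\|\le\frac{420}{\delta}\,\rho_\varepsilon(\beta^*)+20\cdot2^{-N}\mu(\beta^{(0)}). \tag{3.2}$$

b) One cycle needs at most $C(\varepsilon)$ symmetric eigendecompositions of order $p$ and $C(\varepsilon)np^2$ further arithmetic operations.

c) If $w$ satisfies **A1** and $1-\overline\alpha<\varepsilon$, then for every response vector

$$\mathrm{MF}_n(\beta^{(N)})\le C(w,\varepsilon)\Big(\inf_\beta\mathrm{MF}_n(\beta)+4^{-N}\,\mathrm{MF}_n(\beta^{(0)})\Big). \tag{3.3}$$

To apply this to (1.1), suppose that at most $\varepsilon n$ observations have been replaced or have $|Z_i|>\sigma$. Then $\rho_\varepsilon(\beta_0)\le\sigma$, so the limiting error is $O(\sigma)$ whatever the outliers are. If $\sigma=0$, the iterates converge geometrically to $\beta_0$.

Concentration steps never increase $\mathrm{MF}_n$. A root of the normal equations obtained by running them from $\beta^{(N)}$ therefore also satisfies (3.3).

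## 4. LOWER BOUNDS ABOVE THE CRITICAL FRACTION

In this section the errors satisfy the following assumption.

**A3:** The error $Z$ has a bounded symmetric density $f$ that is nonincreasing on $[0,\infty)$.

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^p$. Fix $R\ge1/f(0)$ and a unit vector $v$. Let $X\sim N(0,I_p)$ and $G=v^TX$. Draw $U$ given $G$ from the optimal pair of Theorem 1, using independent randomness. With an independent error $Z$, put

$$Y=RU+Z. \tag{4.1}$$

This is the model (1.1) with $\beta_0=Rv$, in which each response is replaced with probability $\varepsilon^*$. For every $\varepsilon>\varepsilon^*$, at most $\varepsilon n$ responses are replaced, with probability tending to one.

Let $P_v$ be the law of $(X,Y)$, and let $P_0$ be the product of the laws of $X$ and $Y$. The law $P_0$ does not depend on $v$.

We use two standard restricted models of computation.

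- A *statistical query algorithm with sample size $n$* [11] adaptively chooses functions $\xi:\mathbb R^{p+1}\to[0,1]$. For each of them an oracle returns $\theta=\mathsf E\,\xi(X,Y)$ with an error of at most $\max\{1/n,\sqrt{\theta(1-\theta)/n}\}$.
- A *statistic of degree $D$* is a sum of functions in $L^2(P_0^n)$, each depending on at most $D$ of the $n$ observations.

**Theorem 3.** Assume **A3**, let $v$ be uniform on the unit sphere, and put $n_R=nRf(0)$. Parts a) and b) hold with absolute constants $c,C>0$.

a) Consider any statistical query algorithm with sample size $n$ and at most $q$ queries. There is an admissible oracle for $P_v$ such that, with probability at least

$$1-C(q+1)\exp\big(-c\,p\,n_R^{-2/3}\big),$$

all answers equal the expectations under $P_0$ and the output satisfies $|\hat\beta-\beta_0|>R/2$.

b) If $\vartheta:=Cn_R\sqrt D\,p^{-3/2}\le1/2$, then every statistic $\Theta$ of degree $D$ satisfies

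$$\big(\mathsf E_v\mathsf E_{P_v^n}\Theta-\mathsf E_{P_0^n}\Theta\big)^2\le2\vartheta\,\operatorname{var}_{P_0^n}\Theta .$$

c) Let $w$ satisfy **A1** and $1-\overline\alpha>\varepsilon^*$. There are $c_1,C_1>0$, depending only on $w$ and $f$, such that for $n\ge C_1p$ and with probability tending to one as $n\to\infty$,

$$\inf_\beta\mathrm{MF}_n(\beta)\le C_1n\ \text{ under }P_v^n,\qquad \inf_\beta\mathrm{MF}_n(\beta)\ge c_1R^2n\ \text{ under }P_0^n .$$

For example, let $C_1p\le n\le p^{3/2-2\gamma}$ and $R=p^\gamma$ for a fixed small $\gamma>0$. By c), minimizing $\mathrm{MF}_n$ within a constant factor would distinguish $P_v$ from $P_0$. By a), this cannot be done with polynomially many queries. By b), no statistic of degree $o(p^{2\gamma})$ separates the two laws.

The data do contain the information. For $n\ge Cp$, Lemma 1 below shows that the exact minimizer of $\mu(\cdot)$ has error $\mathcal O_p(1)$ under $P_v^n$, however large $R$ is.

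## 5. OPTIMALITY OF THE TRIMMING

Theorems 2 and 3 divide the weight functions into two classes, and only $\overline\alpha$ decides between them. Table 1 shows this for a Gaussian design with $n$ a large constant multiple of $p$.

**Table 1.** Approximate minimization of the LWS criterion.

| Weights | Result |
|---|---|
| $\overline\alpha>1-\varepsilon^*\approx0.688$ | A constant factor is attained for all responses. |
| $\overline\alpha<1-\varepsilon^*$ | Even a factor $p^{1-\gamma}$, for any fixed $\gamma>0$, would solve a testing problem that is hard in both models of Section 4. |

The second row follows by taking $R=p^{1/2-\gamma/3}$ with $\gamma\le1$. Of the two customary choices, $\overline\alpha=0.75$ lies on the tractable side and $\overline\alpha=0.5$ does not. The most robust weights covered by the first row have $\overline\alpha$ slightly above $0.688$. Their shape remains free and can be chosen by the criteria of [15], subject to **A1**.

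The normal equations alone cannot identify $\beta_0$ up to $\varepsilon^*$. To see this, let $\tau_1=\sqrt{2\ln2}$, so that $\int_0^{\tau_1}g\varphi=\int_{\tau_1}^\infty g\varphi$. Keep $U=G$ when $|G|\le\tau_1$. Otherwise give $U$ the sign of $-G$, and draw $|U|$ from the density proportional to $x\varphi(x)$ on $(0,\tau_1)$.

Then $\mathsf E[G\mid U]=0$ and $\mathsf P(U\ne G)\approx0.239$, which is the constant of [10]. With this $U$ in (4.1) we get $\mathsf E[X\mid Y]=0$. Hence $\beta=0$ solves the population normal equations for all weights satisfying **A1**, although $|\beta_0|=R$ is arbitrary. The gain from $0.239$ to $0.312$ comes from the eigenvectors of $M$.

The results have three limitations.

- The constant in Theorem 2 b) is $\exp\{O(\delta^{-4}\ln(1/\delta))\}$, so the procedure is not practical as it stands.
- Theorem 3 concerns two restricted models. It is evidence, and not a proof, that all polynomial-time algorithms fail.
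- The case $1-\overline\alpha=\varepsilon^*$ and the thresholds for $n\ge p^{3/2}$ are not settled here.

## 6. PROOFS

We first solve the transport problem. Its dual certificate then drives the algorithm, and its optimal pair gives the lower bounds.

**Proof of Theorem 1 – the certificate.** Put $a=1/(2\tau)$ and $b=a/k$. By (2.3) and $k>0.502$, we have $a<1/2$ and $b<1$. Define

$$\psi_-(g)=\min\{b(g^2-1),-a|g|\},\qquad \psi_+(g)=\max\{b(g^2-1),a|g|\},\qquad \Psi=\max\{\psi_-,\psi_+-1\}.$$

Since $a/b=1/\kappa-\kappa$, the quadratic term attains the minimum exactly when $|g|\le\kappa$. It attains the maximum exactly when $|g|\ge1/\kappa$.

For $|g|\le\kappa$, equation (2.4) gives

$$\psi_+(g)-\psi_-(g)=a|g|+b(1-g^2)=1+b\big(d^2-(|g|-k/2)^2\big).$$

For $\kappa\le|g|\le1/\kappa$ the difference equals $|g|/\tau$, and for larger $|g|$ it exceeds $1$. So $\psi_+-1>\psi_-$ exactly on the set

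$$B=\{g:|g|\in I\text{ or }|g|>\tau\},$$

which has normal probability $\varepsilon^*$.

Up to endpoints, we partition the line into the sets

$$A_0=\{|g|<\kappa,\ |g|\notin I\},\qquad B_0=\{|g|>1/\kappa\},$$

$$A_+=(-\tau,-\kappa),\qquad B_+=I\cup(\tau,1/\kappa),\qquad A_-=-A_+,\qquad B_-=-B_+.$$

Then $B=B_0\cup B_+\cup B_-$. Since $\varphi'=-g\varphi$ and $(g\varphi)'=(1-g^2)\varphi$, equations (2.2) and symmetry give

$$\int_{A_j\cup B_j}g\,\varphi(g)\,dg=\int_{A_j\cup B_j}(g^2-1)\,\varphi(g)\,dg=0,\qquad j\in\{0,+,-\}. \tag{6.1}$$

The function $\Psi+1_B$ equals $b(g^2-1)$ on $A_0\cup B_0$ and $\pm ag$ on $A_\pm\cup B_\pm$. By (6.1) it has mean zero, so

$$\mathsf E\,\Psi(G)=-\varepsilon^*. \tag{6.2}$$

Now let $(G,U)$ satisfy (2.6). Put $\psi=b(G^2-1)$ if $|U|\le\kappa$, and $\psi=-a\operatorname{sign}(U)\,G$ otherwise. Then $\mathsf E\psi=0$. We always have $\psi\le\psi_+(G)$, and $\psi=\psi_-(G)$ when $U=G$. Hence $\psi\le\Psi(G)+1\{U\ne G\}$, and (6.2) gives $\mathsf P(U\ne G)\ge\varepsilon^*$. □

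**Proof of Theorem 1 – the optimal pair.** Define a weight $\omega$ and a slope $S$ by

$$\omega(g)=|g|,\quad S(g)=g-1/g\qquad\text{on }A_\pm\cup B_\pm,$$

$$\omega(g)=|g^2-1|,\quad S(g)=g/(g^2-1)\qquad\text{on }A_0\cup B_0 .$$

Let $\nu_j$ and $\nu_j'$ be the images under $S$ of the measure $\omega(g)\varphi(g)\,dg$ restricted to $A_j$ and to $B_j$, respectively. Both have bounded support. By (6.1) they have the same mass and the same first moment. We claim that

$$\int\chi\,d\nu_j\le\int\chi\,d\nu_j'\qquad\text{for every convex }\chi. \tag{6.3}$$

*The case $j=+$.* Put $t=\tau-1/\tau$. The measure $\nu_+$ lives on $(-t,k)$. The part of $\nu_+'$ coming from $I$ lies to the left of $-t$, and the rest lives on $(t,k)$.

A point of $(t,k)$ is the image of some $g\in(\tau,1/\kappa)$ and also of $-1/g\in A_+$. At that point the ratio of the densities of $\nu_+'$ and $\nu_+$ is

$$\frac{g\varphi(g)}{g^{-3}\varphi(1/g)}=\Lambda(g)>1.$$

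Thus $\nu_+'-\nu_+$ is nonpositive on $[-t,t]$ and nonnegative outside it. The function $\chi$ minus its chord through $\pm t$ has the same sign pattern. The chord integrates to zero against $\nu_+'-\nu_+$, so (6.3) follows. The case $j=-$ is the mirror image.

*The case $j=0$.* Both measures are symmetric and live on $[-1/k,1/k]$. The function $\chi(z)+\chi(-z)$ is nondecreasing for $z\ge0$. It therefore suffices to show that $\nu_0[-z,z]\ge\nu_0'[-z,z]$ for $z=x/(1-x^2)$ and $0<x<\kappa$. Direct integration gives

$$\nu_0[-z,z]-\nu_0'[-z,z]=2\Delta(x)-2\int_{I\cap(0,x)}(1-g^2)\varphi(g)\,dg .$$

For $x\le0.24$ the integral vanishes. For $0.24\le x<\kappa$ it is at most $\Delta(\kappa)$. In the latter range (2.1) gives $\Delta(x)\ge\min\{\Delta(0.24),\Delta(\kappa)\}=\Delta(\kappa)$, because $\Delta(0.24)>0.09$. This proves (6.3).

Lemma A1 now gives a martingale coupling of $\nu_j$ and $\nu_j'$. We lift it to the original variables by drawing them independently given their slopes. The result is a measure $\pi_j(dy,dg)$ on $A_j\times B_j$. Its marginals are the restrictions of $\omega\varphi$ to $A_j$ and $B_j$, and the conditional mean of $S(g)$ given $y$ is $S(y)$.

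Put $U=G$ when $G\notin B$. When $G=g\in B_j$, draw $U$ from $\pi_j(\cdot\mid g)$. For every bounded measurable $\xi$ and $l=0,1$,

$$\mathsf E\big[\xi(U)\,\omega(G)S(G)^l\,1_{B_j}(G)\big]=\int\xi(y)S(g)^l\,d\pi_j=\mathsf E\big[\xi(U)\,\omega(G)S(G)^l\,1_{A_j}(G)\big].$$

Each of the functions $g$ and $g^2-1$ equals $\pm\omega S^l$ on $B_j$ and $\mp\omega S^l$ on $A_j$, for a suitable $l$ and sign. The contributions of $A_j$ and $B_j$ therefore cancel, and

$$\mathsf E[\xi(U)G]=\mathsf E[\xi(U)(G^2-1)]=0.$$

This is (2.6). By construction $\mathsf P(U\ne G)=\varepsilon^*$ and $|U|\le\tau$. The first marginal of each $\pi_j$ is absolutely continuous, so $U$ has a density. □

Theorem 2 rests on three lemmas. The first says that the median absolute residual measures the error.

**Lemma 1.** Let $\varepsilon\le1/3$ and assume **A2($\eta$)** with $\eta\le0.01$. For all $\beta,\beta^*$, the distance $s=\|\mathbf X(\beta^*-\beta)\|$ satisfies

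$$\mu(\beta)\le\rho_\varepsilon(\beta^*)+3s,\qquad s\le20\big(\mu(\beta)+\rho_\varepsilon(\beta^*)\big).$$

**Proof of Lemma 1.** Put $u=\mathbf X(\beta^*-\beta)$, so that $r(\beta)=r(\beta^*)+u$. At least $2n/3$ indices have $|r_i(\beta^*)|\le\rho_\varepsilon(\beta^*)$, and at most $n/9$ have $|u_i|>3s$. This gives the first inequality.

For the second we may assume $s>0$. A normal law with second moment $1$ gives mass at most $0.1$ to $[-0.1,0.1]$. Indeed, if its mean has modulus at most $0.6$, its density is at most $\varphi(0)/0.8<1/2$. Otherwise its density on that interval is at most $\varphi(1)/0.5<1/2$.

By **A2** and Chebyshev's inequality, the fraction of indices with $|u_i|\le s/20$ is then at most $0.1+400\eta^2<1/6$. On the other hand, at least $n/2+2n/3-n=n/6$ indices have $|u_i|\le\mu(\beta)+\rho_\varepsilon(\beta^*)$. The second inequality follows. □

**Lemma 2.** Assume **A2($\delta^2$)**. For every set $H$, the operator $M$ has at most $K=\lceil\delta^{-2}\rceil$ eigenvalues below $-8\delta$, counted with multiplicity.

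**Proof of Lemma 2.** Suppose there are more. Then the span of the corresponding eigenvectors contains orthonormal vectors $e_1,\dots,e_K$ with mean zero. Define $t_i\ge0$ by $t_i^2=K^{-1}\sum_je_{j,i}^2$. Then $\|t\|=1$ and

$$\frac1n\sum_{i\in H}(t_i^2-1)=\frac1K\sum_j\langle e_j,Me_j\rangle<-8\delta. \tag{6.4}$$

Let $u=K^{-1/2}\sum_jG_je_j$ with independent standard normal $G_j$. Then $u_i\sim N(0,t_i^2)$ and $K\|u\|^2\sim\chi^2_K$. The inequality $\sqrt x\ge1+\frac12(x-1)-\frac12(x-1)^2$ gives $\mathsf E\|u\|\ge1-1/K$.

Since $\bar u=0$, assumption **A2** gives $n^{-1}\sum|u_i|\ge(\sqrt{2/\pi}-\delta^2)\|u\|$. Taking expectations, we obtain

$$\bar t\ge(1-2\delta^2)(1-1/K)\ge1-3\delta^2 .$$

Hence $\|t-1\|^2=2-2\bar t\le6\delta^2$, and

$$\frac1n\sum_i|t_i^2-1|\le\|t-1\|\,\|t+1\|\le2\sqrt6\,\delta .$$

This contradicts (6.4). □

**Lemma 3.** Assume **A2($\delta^2$)**. Let $u=\mathbf X(\beta^*-\beta)$ and $s=\|u\|>0$. Suppose that $\rho_\varepsilon(\beta^*)\le\delta s/2$ and $|c-\kappa s|\le\delta s/2$. Then some $e\in\mathcal D(\beta,c)$ satisfies $\langle e,u\rangle\ge\delta^2s$.

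**Proof of Lemma 3.** Put $z=u/s$. If $|\bar z|\ge\delta$, the normalized projection of $(1,\dots,1)^T$, with the right sign, will do. So let $|\bar z|<\delta$. Then **A2** gives

$$W_2\big(F_z,N(0,1)\big)\le\delta^2+\sqrt2\,\delta\le3\delta.$$

We have $|\Psi(g)-\Psi(g')|\le(1+|g|+|g'|)|g-g'|$. The Cauchy–Schwarz inequality and (6.2) therefore yield

$$\frac1n\sum_i\Psi(z_i)\le-\varepsilon^*+9\delta. \tag{6.5}$$

Put $\psi_i=b(z_i^2-1)$ for $i\in H$, and $\psi_i=-a\operatorname{sign}(r_i(\beta))\,z_i$ for $i\notin H$. Every index satisfies $\psi_i\le\psi_+(z_i)\le\Psi(z_i)+1$.

At least $(1-\varepsilon)n$ indices satisfy $|r_i(\beta)/s-z_i|\le\delta/2$. For such an index there are two cases.

- If $i\in H$, then $|z_i|\le\kappa+\delta$.
- If $i\notin H$, then $|z_i|\ge\kappa-\delta$ and $r_i(\beta)$ has the sign of $z_i$, so $\psi_i=-a|z_i|$.

The two terms in the definition of $\psi_-$ differ by $b(g^2-1)+a|g|$. This difference increases with $|g|$, vanishes at $|g|=\kappa$, and has slope at most $3$ for $|g|\le1$. In both cases we therefore get

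$$\psi_i\le\psi_-(z_i)+3\delta\le\Psi(z_i)+3\delta.$$

Averaging over all indices and using (3.1) and (6.5), we find

$$b\langle z,Mz\rangle-a\langle m,z\rangle=\frac1n\sum_i\psi_i\le\varepsilon-\varepsilon^*+12\delta=-12\delta. \tag{6.6}$$

If $\langle m,z\rangle\ge\delta$, take $e=m/\|m\|$. Otherwise (6.6) gives $\langle z,Mz\rangle\le-11\delta$. Let $z'$ be the projection of $z$ on the span of the eigenvectors with eigenvalues below $-8\delta$. Then $\langle z,Mz\rangle\ge-\|z'\|^2-8\delta$, so $\|z'\|^2\ge3\delta$. By Lemma 2, one of the listed eigenvectors has $\langle e,z\rangle^2\ge3\delta/K\ge\delta^4$. Both of its signs are in the list. □

**Proof of Theorem 2.** a) Write $\rho=\rho_\varepsilon(\beta^*)$. Consider a cycle started at $\beta$, with $\mu=\mu(\beta)>0$ and $\rho\le\delta\mu/20$. We show that it at least halves $\mu$.

By Lemma 1, the root is at distance at most $21\mu$ from $\beta^*$. Take any node $\beta'$ for which $u=\mathbf X(\beta^*-\beta')$ has norm $s\in[\mu/10,21\mu]$. Then $\rho\le\delta s/2$, and the spacing of $\Gamma$ is at most $\delta^2s/2$. So $\Gamma$ contains a cutoff $c$ as required in Lemma 3, and a step $\lambda\in[\delta^2s/2,\delta^2s]$. With the direction $e$ of Lemma 3,

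$$\|u-\lambda e\|^2\le s^2-2\lambda\delta^2s+\lambda^2\le(1-\delta^4/2)\,s^2 .$$

Since $(1-\delta^4/2)^{L/2}\le\exp(-5.5)<1/210$, some node is at distance less than $\mu/10$ from $\beta^*$. By Lemma 1, its median absolute residual is at most $\rho+0.3\mu\le\mu/2$.

No cycle increases $\mu(\cdot)$, because the root belongs to the tree. By induction,

$$\mu(\beta^{(N)})\le\max\{2^{-N}\mu(\beta^{(0)}),\,20\rho/\delta\}.$$

The second inequality of Lemma 1 now gives (3.2).

b) By Lemma 2, a node has at most $(21J)^2(2K+4)$ children. The size of the tree is thus bounded in terms of $\varepsilon$ alone. Orthonormalizing $E$, forming one operator $M$ and evaluating $\mu(\cdot)$ each take $O(np^2)$ operations.

c) Choose $\alpha_1$ with $1-\varepsilon<\alpha_1<\overline\alpha$. Keeping only the terms $\lceil(1-\varepsilon)n\rceil\le h\le\lfloor\alpha_1n\rfloor+1$ of (1.2), we get for every $\beta$

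$$\mathrm{MF}_n(\beta)\ge n\,w(\alpha_1)\,(\alpha_1-1+\varepsilon)\,\rho_\varepsilon(\beta)^2. \tag{6.7}$$

Since $w$ is nonincreasing, $\mathrm{MF}_n$ is the smallest weighted sum of squares over all assignments of the weights to the observations. Using the assignment that is optimal at $\beta^*$, we obtain

$$\mathrm{MF}_n(\beta^{(N)})^{1/2}\le\mathrm{MF}_n(\beta^*)^{1/2}+\sqrt{n\,w(0)}\;\|\mathbf X(\beta^{(N)}-\beta^*)\| .$$

Insert (3.2), and use (6.7) to bound $\rho_\varepsilon(\beta^*)$ and $\mu(\beta^{(0)})\le\rho_\varepsilon(\beta^{(0)})$. Taking the infimum over $\beta^*$ gives (3.3). □

**Proof of Theorem 3.** Let $f_Y(y\mid g)$ and $f_Y(y)$ be the conditional and marginal densities of $Y$. The likelihood ratio of $P_v$ to $P_0$ is $\ell_v(x,y)=f_Y(y\mid v^Tx)/f_Y(y)$. Since $|U|\le\tau$, assumption **A3** gives

$$\mathsf E_{P_0}\ell_v^2\le\int\sup_{|u|\le\tau}f(y-Ru)\,dy\le1+2\tau Rf(0)\le1+3Rf(0).$$

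Expand $\ell_v(x,y)=\sum_j\zeta_j(y)\,h_j(v^Tx)$ in the orthonormal Hermite polynomials $h_j$. Here $\zeta_j(Y)=\mathsf E[h_j(G)\mid Y]$. We have $\zeta_0=1$. Since $Z$ is independent of $(G,U)$, condition (2.6) gives $\zeta_1=\zeta_2=0$.

The expectation $\mathsf E\,h_i(v^TX)h_j(v'^TX)$ equals $(v^Tv')^j$ if $i=j$ and zero otherwise. Consequently

$$\big|\mathsf E_{P_0}(\ell_v-1)(\ell_{v'}-1)\big|\le3Rf(0)\,|v^Tv'|^3. \tag{6.8}$$

We also use two standard bounds for uniform $v$ and a fixed unit vector $v'$:

$$\mathsf E|v^Tv'|^j\le(j/p)^{j/2}\quad(j=2,3,\dots),\qquad \mathsf P(v^Tv'\ge1/2)\le e^{-p/8}. \tag{6.9}$$

a) Let the oracle return the expectation under $P_0$ whenever this is admissible, and the true expectation otherwise. Fix the internal randomness of the algorithm and run it on the answers given by $P_0$. This produces at most $q$ queries and an output $\hat\beta$, none of which depends on $v$.

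Take one of these queries $\xi$, and let $\theta_0$ and $\theta_v$ be its expectations under $P_0$ and $P_v$. We have $\theta_0(1-\theta_0)\le\theta_v(1-\theta_v)+|\theta_v-\theta_0|$. So the answer $\theta_0$ is admissible as soon as

$$(\theta_v-\theta_0)^2\le\frac{\theta_0(1-\theta_0)}{2n}.$$

Let $V$ be the set of $v$ for which this fails and $\theta_v-\theta_0$ has a given sign. Suppose that $V$ has probability $\alpha>0$. Average the identity $\theta_v-\theta_0=\mathsf E_{P_0}(\ell_v-1)(\xi-\theta_0)$ over $V$. The Cauchy–Schwarz inequality, the bound $\operatorname{var}_{P_0}\xi\le\theta_0(1-\theta_0)$ and (6.8) give, for independent uniform $v$ and $v'$,

$$\frac1{2n}\le3Rf(0)\,\mathsf E\big[|v^Tv'|^3\mid v,v'\in V\big].$$

By Hölder's inequality and (6.9), the conditional expectation is at most $\alpha^{-3/j}(j/p)^{3/2}$ for every $j\ge3$. The choice $j=3+\lceil\ln(1/\alpha)\rceil$ yields $\alpha\le C\exp(-c\,p\,n_R^{-2/3})$.

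If $|\hat\beta-Rv|\le R/2$, then $\hat\beta\ne0$ and $v^T\hat\beta\ge|\hat\beta|/2$. By (6.9) this has probability at most $e^{-p/8}$. A union bound over this event and the at most $2q$ sets $V$ proves a).

b) The likelihood ratio of the sample is

$$\sum_{\mathcal S\subset\{1,\dots,n\}}\ \prod_{i\in\mathcal S}\big(\ell_v(X_i,Y_i)-1\big).$$

Terms belonging to different sets $\mathcal S$ are orthogonal in $L^2(P_0^n)$, also after averaging over $v$. Terms with $|\mathcal S|>D$ are orthogonal to $\Theta$. By the Cauchy–Schwarz inequality, (6.8) and (6.9), the squared difference of the means is at most $\operatorname{var}_{P_0^n}\Theta$ times

$$\sum_{j=1}^D\binom nj\big(3Rf(0)\big)^j\Big(\frac{3j}{p}\Big)^{3j/2}\le\sum_{j=1}^D\Big(\frac{Cn_R\sqrt j}{p^{3/2}}\Big)^j\le2\vartheta .$$

c) Choose $\sigma$ with $(1-\varepsilon^*)\,\mathsf P(|Z|\le\sigma)>\overline\alpha$. Under $P_v^n$, with probability tending to one, more than $\overline\alpha n+1$ residuals at $\beta_0$ have modulus at most $\sigma$. On this event $\mathrm{MF}_n(\beta_0)\le n\,w(0)\sigma^2$.

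Next choose $\alpha_0>0$ with $w(\alpha_0)>0$. Since $U$ has a density, there is $c_0>0$ with $\sup_x\mathsf P(|U-x|\le c_0)\le\alpha_0/4$. Under $P_0$ we may write $Y=RU+Z$ with $U$ independent of $(X,Z)$. Hence

$$P_0\big(|Y-X^T\beta|\le c_0R\big)\le\alpha_0/4\qquad\text{for every }\beta .$$

These sets form a class of VC dimension $O(p)$, so their empirical frequencies are uniformly within $O(\sqrt{p/n})+o_p(1)$ of their probabilities [18, Chapter 8]. For $n\ge C_1p$, with probability tending to one, no $\beta$ has more than $\alpha_0n/2$ residuals of modulus at most $c_0R$. On this event $\mathrm{MF}_n(\beta)\ge\frac12\alpha_0\,w(\alpha_0)\,c_0^2R^2n$ for all $\beta$. □

## APPENDIX

**Lemma A1.** Let $\nu$ and $\nu'$ be finite measures on $\mathbb R$ with bounded support and equal mass. Suppose that $\int\chi\,d\nu\le\int\chi\,d\nu'$ for every convex $\chi$. Then there is a measure on $\mathbb R^2$ with marginals $\nu$ and $\nu'$ under which the conditional mean of the second coordinate, given the first, equals the first.

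This is a theorem of Strassen [17].

**Lemma A2.** Let the rows of $\mathbf X$ be independent copies of a Gaussian vector $X$, possibly degenerate, with $\mathsf EXX^T$ positive definite. For every $\eta\in(0,1)$ there are $c(\eta),C(\eta)>0$ such that, for $n\ge C(\eta)p$, assumption **A2($\eta$)** holds with probability at least $1-2e^{-c(\eta)n}$.

**Proof of Lemma A2.** The rank is $p$ almost surely. Every $u\in E$ has the form $u=x_0(1,\dots,1)^T+\Xi x$, where $\Xi$ is an $n\times p$ standard Gaussian matrix.

The map $z\mapsto W_2(F_z,N(0,1))$ is $1$-Lipschitz with respect to $\|\cdot\|$. Its mean at a standard Gaussian vector tends to zero as $n\to\infty$. By Gaussian concentration, for a fixed unit vector $x$ and large $n$,

$$\mathsf P\big(W_2(F_{\Xi x},N(0,1))>\eta/8\big)\le\exp(-n\eta^2/512).$$

The largest singular value of $\Xi$ is at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. The unit sphere has an $(\eta/24)$-net with at most $(72/\eta)^p$ points. A union bound therefore gives, with the stated probability,

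$$W_2\big(F_u,N(x_0,|x|^2)\big)\le\eta|x|/4\qquad\text{for all }u\in E.$$

In particular, $\|u\|\ge3|x|/4$. The left side does not increase if $F_u$ is replaced by the normal law with the same mean and variance. By the triangle inequality, the distance in **A2** is at most $\eta|x|/2\le\eta\|u\|$. □
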